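# On the order of external positivity tests for strong unimodality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Grussler and Sepulchre test strong unimodality of a linear system of order $n$ through external positivity of a compound system of generic order $n(n-1)/2$. For $n\ge5$ and stable systems with distinct real poles, we show that this order is exactly optimal among all adaptive semialgebraic procedures that query external positivity. The one proviso is that no queried system is marginal at infinite time, which holds, for instance, if its dominant poles are real. Under the same proviso, $k$-positivity with $2\le k\le n/2$ requires order above $\frac12\binom nk$. The proviso cannot be dropped: without it, a single query of order $4n+24$ suffices for every $k$.

## I. Introduction

A system is *strongly unimodal* if its response to every single-peaked input is single-peaked. For stable linear time-invariant (LTI) systems, this amounts to log-concavity of the impulse response $g$ [1], [2]. Grussler and Sepulchre [1] observed that $\dot g^2-g\ddot g$ is again an impulse response, so that tools for external positivity apply to it. They anticipated an extension to higher variation diminishing properties and later developed it, in discrete time, as the theory of $k$-positive systems [3].

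The method increases the dimension. The $k$-th compound of a generic system of order $n$ has order $\binom nk$, which is exponential in $n$ for $k$ near $n/2$. The pole formulas in [1], [3] determine the order of this particular system. They leave open whether another system, or a sequence of smaller ones, could do the same job.

This paper answers that question for exact tests. A procedure may carry out any semialgebraic computation and adaptively ask any finite number of external positivity questions. We count only the largest order of a queried system. As long as no query is marginal at infinite time, the least order for strong unimodality of stable systems with $n\ge5$ distinct real poles is exactly $\binom n2$. For $k$-positivity with $2\le k\le n/2$, the order $\binom nk$ cannot be halved. If marginal queries are admitted, the least order is linear in $n$.

We know of no earlier lower bound on the order of such reductions. Existing hardness results concern the positivity problem itself [4]. Several of our tools have precedents. Ax's theorem [5] was used for nondefinability results by Bianconi [6]. Chonev, Ouaknine and Worrell combined factorization with Schanuel's conjecture to study tangential zeros [7], and they encoded Diophantine approximation in marginal systems [8]. Lower bounds on the number of terms of polynomials vanishing on determinantal varieties appear in [9]. Our results depend on no conjecture.

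Section II collects preliminaries, Section III reviews compound systems, and Section IV defines the tests. The lower bounds are in Section V, and marginal queries are treated in Section VI. Section VII concludes. The longer proofs are deferred to the appendix.

## II. Preliminaries

### A. Notations

The unit vectors are $e_1,e_2,\dots$, and $\operatorname{trdeg}$ is the transcendence degree over $\mathbb C$. *Analytic* means real-analytic, with complex values allowed. A set is *meagre* if it is a countable union of nowhere dense sets. By Baire's theorem, a nonempty manifold is not meagre in itself.

A map is *semialgebraic* if its graph is a finite Boolean combination of real polynomial inequalities. Outside the zero set of some nonzero polynomial, a semialgebraic function on $\mathbb R^d$ is analytic and algebraic [10].

**Proposition 1** (Ax [5, Theorem 3]). *Let $z_1,\dots,z_m$ be analytic functions on a connected analytic manifold that are linearly independent over $\mathbb Q$ modulo constants. Then, with the generic rank on the right,*
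$$\operatorname{trdeg}\mathbb C(z_1,\dots,z_m,e^{z_1},\dots,e^{z_m})\ \ge\ m+\operatorname{rank}(dz_1,\dots,dz_m).$$

### B. State-space realizations

A real triple $(A,b,c)$ with $A\in\mathbb R^{n\times n}$ is a system of *order* $n$. Its impulse response is $g(t)=ce^{At}b$ for $t\ge0$ and zero for $t<0$. It is *externally positive* if $g\ge0$.

We write $\mathcal R_n$ for the stable minimal systems of order $n$ with distinct real poles. For these,
$$g(t)=\sum_{i=1}^n r_ie^{\lambda_it}\quad(t\ge0),\qquad 0>\lambda_1>\dots>\lambda_n,\quad r_i\ne0 .$$
A lower bound for $\mathcal R_n$ applies to every larger class.

## III. Strongly unimodal LTI systems

**Definition 1** ($k$-positivity [3], [11]). A system is *$k$-positive* if $\det[g(t_i-s_j)]_{i,j=1}^m\ge0$ for all $m\le k$, $t_1<\dots<t_m$ and $s_1<\dots<s_m$.

For stable systems, strong unimodality, log-concavity of $g$ and 2-positivity coincide [1], [2], [11]. The *$j$-th compound* has the impulse response
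$$g_{[j]}=\det\big[(-1)^lg^{(i+l)}\big]_{i,l=0}^{j-1},\qquad g_{[0]}=1,$$
so that $g_{[2]}=\dot g^2-g\ddot g$. For a sum of exponentials, the Cauchy–Binet formula gives
$$g_{[j]}(t)=(-1)^{j(j-1)/2}\sum_{|I|=j}\ \prod_{\substack{i,l\in I\\ i<l}}(\lambda_i-\lambda_l)^2\prod_{i\in I}r_ie^{\lambda_it}.\tag{1}$$
Hence $g_{[j]}$ has a realization of order $\binom nj$. The Desnanot–Jacobi identity reads
$$g_{[j+1]}\,g_{[j-1]}=\dot g_{[j]}^2-g_{[j]}\,\ddot g_{[j]}.\tag{2}$$

The criterion $g\ge0$, $g_{[2]}\ge0$ of [1, Theorem 1] needs a small repair, because it allows zeros of $g$ at positive times.

*Example 1.* The response $g=e^{-t}(1-2e^{-t})^2$ is nonnegative and has $g_{[2]}=4e^{-2t}g\ge0$. It is not unimodal.

**Proposition 2** (Compound test). *A system in $\mathcal R_n$ is strongly unimodal if and only if $cb\ge0$ and both $\dot g-\lambda_1g$ and $g_{[2]}$ are nonnegative on $(0,\infty)$.*

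*Proof.* A log-concave $g$ with isolated zeros is positive on $(0,\infty)$, and $\dot g/g$ decreases to $\lambda_1$. This gives the three conditions. Conversely, the first two make $e^{-\lambda_1t}g$ nonnegative and nondecreasing, hence positive for $t>0$ by analyticity. The third then gives $(\log g)''\le0$. ∎

## IV. External positivity tests

**Definition 2** (Test). A *test of order $N$* is a binary tree, possibly infinite, with leaves labelled yes or no. Each inner node carries a semialgebraic map from systems of order $n$ to systems of some order at most $N$. An input starts at the root and branches according to whether its image, the *query*, is externally positive. The test *decides* a property on $\mathcal R_n$ if every input in $\mathcal R_n$ reaches a leaf with the correct label.

Branching on a semialgebraic condition is the special case of a query $\pm e^{-t}$. A test may therefore use arbitrary real constants, exact arithmetic, eigenvalue decompositions and semidefinite programs, with no bound on its running time. Evaluation of transcendental functions is not a permitted operation.

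**Definition 3** (Marginality). Let $h\ne0$ be an impulse response, $\alpha$ the largest real part of its poles, and $m+1$ the largest multiplicity of a pole with that real part. The system is *marginal* if
$$\liminf_{t\to\infty}\,t^{-m}e^{-\alpha t}h(t)=0 .$$
The zero system is not marginal. A test is *regular* if it makes no marginal query on inputs from $\mathcal R_n$.

A marginal system has real and nonreal dominant poles in exact balance, as in $e^{-t}(1-\cos t)$. Neither $e^{-t}(2-\cos t)$ nor any system whose dominant poles are real is marginal. In particular, Proposition 2 is a regular test of order $\binom n2$ for $n\ge3$.

## V. Lower bounds for regular tests

We now state the main results.

**Theorem 1** (Optimality of the compound system). *For $n\ge5$, the least order of a regular test that decides strong unimodality on $\mathcal R_n$ is exactly $\binom n2$.*

**Theorem 2** (Higher compounds). *For $2\le k\le n-2$, every regular test that decides $k$-positivity on $\mathcal R_n$ has order at least*
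$$B(n,k)=\binom{n-1}{k}+\binom{n-3}{k-1}.$$
*For $k\le n/2$, this exceeds $\frac12\binom nk$.*

The proof has three ingredients. The first is a smooth piece of the boundary of the $k$-positive systems. Consider the transfer functions
$$G_p(s)=\prod_{j=1}^{k-1}\frac1{s-\lambda_j}\ \sum_{i=k}^n\frac{\beta_i}{s-\lambda_i},\qquad p=(\lambda,\beta)\in\mathbb R^d,\quad d=2n-k+1.\tag{3}$$
We pass them to a test in diagonal form, which is rational in $p$.

**Lemma 1** (Boundary). *Let $2\le k\le n-2$. There are an open set $U\subset\mathbb R^d$ on which $G_p\in\mathcal R_n$, and analytic functions $\psi:U\to\mathbb R$ and $\tau:U\to(0,\infty)$, such that $d\psi\neq0$, the hypersurface $\Sigma=\{\psi=0\}$ is nonempty, and:*

1. *$G_p$ is $k$-positive if $\psi(p)>0$, and is not if $\psi(p)<0$.*
2. *On $\Sigma$, $g_{[k]}(\tau)=\dot g_{[k]}(\tau)=0$ and $g_{[k-1]}(\tau)\ne0$.*
3. *The restrictions of $\lambda_1,\dots,\lambda_n,\tau$ to $\Sigma$ have independent differentials.*

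The second ingredient is combinatorial. For a finite set $S\subset\mathbb Q^n$, the *top face* of coordinate $i$ consists of the points of $S$ at which that coordinate is largest. The *bottom face* consists of those at which it is smallest. Deleting coordinate $i$ places a face in $\mathbb Q^{n-1}$.

**Definition 4** (Thick sets). Let $1\le k\le n-2$, and let $S\subset\mathbb Q^n$ be finite and nonempty with constant coordinate sum. For $n=3$, it is *$(3,1)$-thick* if $|S|\ge3$. For $n>3$, it is *$(n,k)$-thick* if both of the following hold:

- if $k>1$, every top face is $(n-1,k-1)$-thick;
- if $k<n-2$, every bottom face is $(n-1,k)$-thick.

The indicator vectors of the $k$-element sets in (1) are an example.

**Lemma 2** (Counting). *An $(n,k)$-thick set has at least $B(n,k)$ points. For $n\ge5$, an $(n,2)$-thick set has at least $\binom n2$ points.*

The third ingredient is the core of the argument. If a query detects $\Sigma$, then some of its poles are indexed by a thick set.

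**Proposition 3** (Detecting the boundary). *Fix a node of a test of order $N$. Let $E$ be the set of $p\in\Sigma$ whose query is not marginal and for which the answer is nonconstant on every neighbourhood of $p$ in $U$. If $E$ is not meagre in $\Sigma$, then some $(n,k)$-thick set has at most $N$ points.*

*Proof of Theorems 1 and 2.* Suppose that a regular test has order below the stated bound. By Lemma 2 and Proposition 3, the set $E$ is meagre at each of its countably many nodes. Choose $p\in\Sigma$ outside all these sets. The run on $p$ makes finitely many queries, none marginal, so their answers are constant near $p$. All nearby inputs therefore reach the same leaf. Since $\psi$ takes both signs near $p$, the test errs. Proposition 2 supplies the upper bound in Theorem 1. ∎

*Remark 1.* The error occurs on an open set of parameters in (3), and hence on systems with rational data.

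*Remark 2.* By (2), $g_{[k+1]}$ also has a multiple zero at $\tau$ on $\Sigma$. For $n=4$ and $k=2$, it has order four, while $g_{[2]}$ has generic order six. This is why our argument for Theorem 1 starts at $n=5$.

## VI. Tests with marginal systems

Marginal systems can encode arbitrary closed conditions.

**Theorem 3** (Universality). *For every closed set $C\subset\mathbb R^d$, there are a Hurwitz matrix $\bar A$ of size at most $2d+24$, a row vector $\bar c$, and a polynomial map $\bar b$ of degree at most two such that*
$$p\in C\iff(\bar A,\bar b(p),\bar c)\text{ is externally positive.}$$

**Theorem 4** (Unrestricted tests). *For all $n$ and $k$, a single query of order at most $4n+24$, polynomial in $(A,b,c)$, decides $k$-positivity of all systems of order $n$. For $2\le k\le n-2$, every test that decides $k$-positivity on $\mathcal R_n$, regular or not, has order at least $(n-2)/2$.*

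Since $4n+24<\binom n2$ for $n\ge13$, regularity cannot be removed from Theorem 1. The construction stores a description of $C$ in the binary digits of the frequencies of $\bar A$, so it is not a numerical method.

*Example 2.* For $n=20$, regular tests need order $190$ for strong unimodality and at least $116\,688$ for 10-positivity. Without regularity, order $104$ suffices for both.

## VII. Concluding remarks

For $n\ge5$, the second compound system has the least order that an exact regular test for strong unimodality on $\mathcal R_n$ can use. For $2\le k\le n/2$, regular tests can save less than a factor of two over the $k$-th compound. We have not determined the exact least order for $k\ge3$. These bounds concern exact reductions to external positivity. They leave room for smaller sufficient conditions and for numerical tests with a tolerance.

## Appendix: Proofs

### 1) Proof of Lemma 1

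*A criterion.* If $g$ is $k$-positive, then $g_{[k]}\ge0$. To see this, divide the determinant in Definition 1 by $\prod_{i<j}(t_j-t_i)(s_j-s_i)$ and let $t_i\to t>0$ and $s_j\to0$.

Conversely, suppose that $g(t)=O(t^{k-1})$ at $0$, as holds in (3), and that $g_{[j]}>0$ on $(0,\infty)$ for all $j\le k$. We show that $g$ is $k$-positive by a classical Wronskian argument (cf. [11]). Let $f_1,\dots,f_m$ be continuous and piecewise smooth with $f_1>0$, and put $\tilde f_j=(f_{j+1}/f_1)'$. Then
$$\det[f_j(t_i)]=\prod_if_1(t_i)\int_{t_1}^{t_2}\!\!\cdots\!\int_{t_{m-1}}^{t_m}\det[\tilde f_j(\eta_i)]\,d\eta.\tag{4}$$
The Wronskians satisfy $W(\tilde f_1,\dots,\tilde f_j)=W(f_1,\dots,f_{j+1})/f_1^{j+1}$. By induction, smooth functions whose initial Wronskians are all positive have $\det[f_j(t_i)]>0$.

Apply this to the functions $s\mapsto g^{(i-1)}(t-s)$ on $s<t$, whose initial Wronskians are $g_{[j]}(t-s)$. It follows that, for $m\le k$, the functions $f_j(t)=g(t-s_j)$, $j\le m$, have these properties:

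- they are piecewise analytic and of class $C^{m-2}$;
- $f_j=0$ for $t<s_j$;
- $W(f_1,\dots,f_j)>0$ for $t>s_j$.

The properties pass to the $\tilde f_j$ on $(s_1,\infty)$, with $m-1$ and $s_{j+1}$ in place of $m$ and $s_j$. For $m=1$, they give $f_1\ge0$ except possibly at $s_1$. For $m\ge2$, either $t_1\le s_1$ and the first row of $[f_j(t_i)]$ vanishes, or (4) applies. Induction gives $\det[g(t_i-s_j)]\ge0$.

*The lower compounds.* Define $p^*$ by $\lambda_j^*=k-j$ for $j<k$, $\lambda_i^*=0$ for $i\ge k$, and
$$\sum_{i=k}^n\beta_i^*y^{i-k}=\varphi(y):=(1-2y)^2(2-y)^{n-k-2}.$$
All $\beta_i^*$ are nonzero because $\varphi$ has only positive roots, and their sum is one. The coefficients $r_i$ are analytic and nonzero near $p^*$. Indeed, $r_i=\beta_i/\prod_{j<k}(\lambda_i-\lambda_j)$ for $i\ge k$, and the residue $r_j$ has sign $(-1)^{j-1}$ for $j<k$.

At $p^*$ we have $g=(e^t-1)^{k-1}/(k-1)!$, and (2) gives
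$$g_{[j]}=C_j\,e^{j(j-1)t/2}(e^t-1)^{j(k-j)},\qquad C_j>0,\quad j\le k.$$
Let $j<k$ and let $p$ be near $p^*$. In (1), the term $I=\{1,\dots,j\}$ is positive, and its exponent exceeds all others by at least $1/2$. Hence $g_{[j]}>0$ for $t\ge T$, with $T$ independent of $p$. Since $g=O(t^{k-1})$, every term of the determinant $g_{[j]}$ is $O(t^{j(k-j)})$. Thus $g_{[j]}/t^{j(k-j)}$ is continuous in $(t,p)$, and at $p^*$ it is positive on $[0,T]$. Therefore $g_{[j]}>0$ on $(0,\infty)$ for all $p$ near $p^*$.

*The $k$-th compound.* Keep $\lambda_j=k-j$ for $j<k$. Put $\lambda_i=-(i-k)\varepsilon$ for $i\ge k$, and $y=e^{-\varepsilon t}$. As $\varepsilon\to0$, the coefficient of $I=\{1,\dots,k-1,i\}$ in (1) tends to $C(\beta)\beta_i$, where $C(\beta)$ is a positive multiple of $(\sum\beta_i)^{k-1}$. Define
$$F=e^{-(\lambda_1+\dots+\lambda_k)t}\,g_{[k]}/C(\beta).$$
Every other set $I$ contains two indices $\ge k$ and omits one below $k$. Its term in $F$ is $O(\varepsilon^2)$ times a power of $y$ with exponent at least $1/\varepsilon$. Hence
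$$F\to\sum_{i\ge k}\beta_iy^{i-k}$$
uniformly for $0<y\le1$ and $\beta$ near $\beta^*$. On $\frac14\le y\le\frac34$, the derivatives in $(y,\beta)$ converge as well.

Choose a closed interval $J\subset[\frac14,\frac34]$ around $\frac12$ on which $\varphi''>0$. Replace $\beta_k^*$ by $\beta_k^*+\delta$ with $|\delta|\le\delta_0$, and take first $\delta_0$ and then $\varepsilon$ small. Then $F$ has a positive lower bound outside the interior of $J$, and $\partial_y^2F>0$ on $J$. Its minimum has opposite signs at $\delta=\pm\delta_0$. Fix such an $\varepsilon$ and a $\delta$ for which the minimum is zero. There, the Jacobian of $(F,\partial_yF)$ with respect to $(\beta_k,\beta_{k+1})$ is close to $\left(\begin{smallmatrix}1&y\\0&1\end{smallmatrix}\right)$.

Now let all of $p$ vary in a small neighbourhood $U$ of this point. As $F$ is a constant plus decaying exponentials, it depends continuously on $p$, uniformly in $t\ge0$. Its minimum $\psi(p)$ is therefore attained at a unique nondegenerate point $\tau(p)>0$. Both functions are analytic, and $\partial\psi/\partial\beta_k>0$. The criterion gives item 1, and item 2 holds by construction.

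The equations $F=\dot F=0$ can be solved for $\beta_k,\beta_{k+1}$. Hence $\lambda,\tau,\beta_{k+2},\dots,\beta_n$ are coordinates on $\Sigma$, which gives item 3. Finally, subtracting $k$ from all poles makes the systems stable and preserves the three items. ∎

### 2) Proof of Lemma 2

Let $M(n,k)$ be the least size of an $(n,k)$-thick set. A thick set has at least three points, so some coordinate has disjoint top and bottom faces. Induction gives $M(n,1)\ge n$ and $M(n,n-2)\ge n$, and
$$M(n,k)\ge M(n-1,k-1)+M(n-1,k),\qquad1<k<n-2.$$
The numbers $B(n,k)$ satisfy these relations with equality, which proves the first claim. The second follows from the same recursion once $M(5,2)\ge10$ is known.

Consider a $(4,1)$-thick set with four points, translated so that each coordinate has minimum zero. Each coordinate is then positive at no more than one point, and each point has the same positive coordinate sum. So the original set has the form $\{v+\rho e_l\}_l$ with $\rho>0$. Negation exchanges $(n,k)$-thick and $(n,n-1-k)$-thick sets. Hence a $(4,2)$-thick set with four points has the form $\{v-\rho e_l\}_l$.

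Suppose that $S$ is $(5,2)$-thick and $|S|\le9$. For each nonconstant coordinate, both faces have at least four points. Thus one face has exactly four, and at most one point lies in neither. After negating, permuting, translating and scaling, we may assume that $S$ contains $e_5+e_l$ for $l=1,\dots,4$.

Fix $j\le4$. The three points $e_5+e_l$ with $l\ne j$ share their $j$-th coordinate and are not in its top face. They therefore lie in its bottom face. They do not fit into a set $\{v-\rho e_l\}_l$, because on any three points of such a set every coordinate attains its maximum at least twice. So the bottom face has five points, the top face has four, and there are no others.

It follows that the first four coordinates take only the values $0$ and $1$. The top face of coordinate $j$ has the form $\{v+\rho e_l:l\ne j\}$ and coordinate sum two, so it equals $\{e_j+e_l:l\ne j\}$. Thus $S$ contains all ten points $e_j+e_l$ with $j<l$, a contradiction. ∎

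### 3) Algebraic relations on the boundary

Let $\Sigma'$ be a nonempty connected open subset of $\Sigma$ contained in a ball $V\subset U$. We work in the fraction field of the analytic functions on $\Sigma'$. If $z_1,\dots,z_m$ satisfy the hypothesis of Proposition 1 on $\Sigma'$, then
$$\operatorname{trdeg}\mathbb C(p,z,e^z)\ge m+d-1.\tag{5}$$
Indeed, adjoin the coordinates of $p$ one at a time. Each one that raises the rank of the differentials also raises the transcendence degree, and the final rank is $d-1$.

Put $x_i=e^{\lambda_i\tau}$, $x^\alpha=e^{(\alpha\cdot\lambda)\tau}$ for $\alpha\in\mathbb Q^n$, and $\chi(z)=\prod_i(z-\lambda_i)$. For a polynomial $q$, let
$$L_t(q)=\sum_ir_ie^{\lambda_it}q(\lambda_i).$$
By item 3 of Lemma 1, the functions $\lambda_i\tau$ are linearly independent over $\mathbb Q$ modulo constants.

**Lemma 3** (Free coordinates). *There are a monic polynomial $P$ of degree $k-1$ and a polynomial $Q$ of degree $n-k-2$, both over $\mathbb C(p,x)$, with*
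$$L_\tau(Pq)=0\quad(\deg q\le k),\qquad r_ix_iP(\lambda_i)=\frac{Q(\lambda_i)}{\chi'(\lambda_i)}.\tag{6}$$
*The coordinates of $p$, the function $\tau$, the $k-1$ lower coefficients of $P$ and the $n-k-1$ coefficients of $Q$ are algebraically independent. In particular, $\operatorname{trdeg}\mathbb C(p,\tau,x)=n+d-1$, and $\tau$ is transcendental over $\mathbb C(p,x)$.*

*Proof.* For $t$ near $\tau$, we have $g_{[k-1]}(t)\ne0$. So there is a unique monic $P_t$ of degree $k-1$ with $L_t(P_tq)=0$ for $\deg q\le k-2$. A Schur complement gives $g_{[k]}=\pm g_{[k-1]}L_t(P_t^2)$. Since $\deg\dot P_t\le k-2$, we also have $\frac d{dt}L_t(P_t^2)=L_t(zP_t^2)$. For $P=P_\tau$, Lemma 1 yields $L_\tau(P^2)=L_\tau(zP^2)=0$, and the first part of (6) follows.

Define $Q$ by
$$\frac{Q(z)}{\chi(z)}=\sum_i\frac{r_ix_iP(\lambda_i)}{z-\lambda_i}.$$
This is nonzero and $O(z^{-k-2})$ at infinity, so $\deg Q\le n-k-2$.

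Suppose that $P(\lambda_i)$ vanishes identically for exactly $\ell$ indices. These $\lambda_i$ are also roots of $Q$. Dividing them out of $P$ and $Q$ leaves $n-2-2\ell$ coefficients. Together with the $\ell$ corresponding $x_i$, they generate $\mathbb C(p,x)$ over $\mathbb C(p)$. Thus $\mathbb C(p,\tau,x)$ has $n+d-1-\ell$ generators, while its transcendence degree is at least $n+d-1$ by (5). Hence $\ell=0$, and the generators are independent. ∎

By Lemma 3, the zero set of a nonzero polynomial in $p$ is nowhere dense in $\Sigma$. Let $\mathcal K$ be the fraction field of the analytic functions on $V$ that are algebraic over $\mathbb C(p)$. A nonzero such function vanishes only where the constant term of its minimal polynomial, cleared of denominators, vanishes. Restriction to $\Sigma'$ is therefore injective on $\mathcal K$. Put
$$\Lambda=\mathbb C+\sum_i\mathbb Q\lambda_i\tau.$$

**Lemma 4** (Separation). *Suppose that $\sum_ja_je^{w_j}=0$ on $\Sigma'$, where $a_j,w_j\in\mathcal K(\tau)$ and the $w_j$ are analytic. Then the partial sum over each class of the $w_j$ modulo $\Lambda$ vanishes.*

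*Proof.* The classes of the $w_j$ generate a free abelian group. Let $z_1,\dots,z_m$ be integer combinations of the $w_j$ that represent a basis. Apply (5) to the $\lambda_i\tau$ and the $z_l$ together. By Lemma 3, the $e^{z_l}$ are algebraically independent over $\mathcal K(\tau,x)$. Each term of the sum is a Laurent monomial in the $e^{z_l}$ times an element algebraic over this field. Distinct classes give distinct monomials. ∎

**Lemma 5** (Thickness). *Let $S\subset\mathbb Q^n$ be finite and nonempty. Let $\gamma_\alpha\in\mathcal K$ be nonzero and $\mu_\alpha\in\mathcal K$ be distinct. If*
$$\sum_{\alpha\in S}\gamma_\alpha x^\alpha=\sum_{\alpha\in S}\gamma_\alpha\mu_\alpha x^\alpha=0\quad\text{on }\Sigma',\tag{7}$$
*then $S$ contains an $(n,k)$-thick set.*

*Proof.* The field generated over $\mathbb Q$ by $p$ and all $\gamma_\alpha,\mu_\alpha$ is finitely generated, so we may identify it with a subfield of $\mathbb C$. Let $\Omega$ be the plane cut along disjoint parallel closed rays from the $\lambda_i$. On $\Omega$, fix branches of $\log(\lambda_i-z)$ and put $\phi_\alpha(z)=\prod_i(\lambda_i-z)^{\alpha_i}$.

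By Lemma 3, the substitution
$$P=\prod_{l=1}^{k-1}(z-u_l),\qquad Q=\rho\prod_{l=1}^{n-k-2}(z-v_l)$$
extends this identification to an embedding into the meromorphic functions of $u_l,v_l\in\Omega$ and $\rho$, $\operatorname{Re}\rho>0$. By (6), each $x_i$ becomes a nowhere vanishing holomorphic function on a simply connected domain. All its roots exist there, so the embedding extends to roots of the $x_i$ of an order that clears the denominators in $S$.

Keep only the terms of (7) with one fixed power of $\rho$, and call their index set $S$ again. It has constant coordinate sum, and with new nonzero constants $\gamma_\alpha$,
$$\sum_{\alpha\in S}\gamma_\alpha\mu_\alpha^\ell\ \frac{\prod_{l=1}^{n-k-2}\phi_\alpha(v_l)}{\prod_{l=1}^{k-1}\phi_\alpha(u_l)}=0,\qquad\ell=0,1.\tag{8}$$

We show by induction on $n$ that (8) forces thickness. For $n=3$, the products are empty, and $|S|\ge3$ because the $\mu_\alpha$ are distinct.

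If $k>1$, multiply (8) by $(\lambda_i-u_{k-1})^{\max_S\alpha_i}$ and let $u_{k-1}\to\lambda_i$. Exactly the top face of coordinate $i$ survives. Each surviving $\gamma_\alpha$ acquires a nonzero factor, the same for $\ell=0$ and $\ell=1$. The remaining powers of $\lambda_i-u_l$ and $\lambda_i-v_l$ are common to all terms and cancel. This is (8) for $(n-1,k-1)$.

If $k<n-2$, the limit $v_{n-k-2}\to\lambda_i$ gives (8) for the bottom face and $(n-1,k)$ in the same way. ∎

### 4) Proof of Proposition 3

Let $h(t;p)$ be the impulse response of the query. By Lemma 3, we may discard from $E$ the zero sets of countably many nonzero polynomials.

*Step 1: Normal form.* The poles in lexicographic order, their multiplicities, the partial fraction coefficients and the order of vanishing of $h$ at $t=0$ are semialgebraic in $p$. So there is a ball $V\subset U$, with $E\cap V$ not meagre, on which
$$h(t;p)=\sum_jq_j(t;p)e^{\mu_j(p)t}.$$
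The sum is nonempty and has at most $N$ terms. The $\mu_j$ are distinct, and they and the coefficients of the polynomials $q_j$ are analytic and algebraic in $p$. The degrees of the $q_j$, the order relations between the $\operatorname{Re}\mu_j$, and the order of vanishing at $t=0$ are constant on $V$. From now on, $E$ stands for $E\cap V$.

*Step 2: Positivity is lost at a finite positive time.* Let $p_0\in E$. Taking a negative value is an open condition, so $h(\cdot;p_0)\ge0$. As the order of vanishing is constant, there is $t_1>0$ with $h(t;p)>0$ for $0<t\le t_1$ and $p$ near $p_0$.

Let $\omega=(\omega_l)$ be a $\mathbb Z$-basis of the group generated by the functions $\operatorname{Im}\mu_j$. In the notation of Definition 3,
$$t^{-m}e^{-\alpha(p)t}h(t;p)=T(\omega(p)t;p)+o(1)$$
locally uniformly in $p$. Here $T(\cdot;p)$ is a real trigonometric polynomial on a torus, continuous in $p$. After discarding countably many algebraic sets, the numbers $\omega_l(p_0)$ are linearly independent over $\mathbb Q$. By Kronecker's theorem, the lower limit in Definition 3 then equals $\min T(\cdot;p_0)$. It is nonnegative and nonzero. Hence there is $t_2$ with $h(t;p)>0$ for $t\ge t_2$ and $p$ near $p_0$.

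Say that a zero $t_0>0$ of $h(\cdot;p_0)$ *splits* if every neighbourhood of $(t_0,p_0)$ in $\mathbb C\times V$ contains two distinct zeros of $h$ with the same $p$. Every positive zero of $h(\cdot;p_0)$ has even multiplicity. If it does not split, Rouché's theorem shows that the unique nearby zero of $h(\cdot;p)$ has the same multiplicity, so no sign change appears. Since $p_0\in E$, some zero in $[t_1,t_2]$ splits.

*Step 3: Two equations.* Let $\nu_1,\dots,\nu_m$ be a $\mathbb Z$-basis of the group generated by the functions $\mu_j$. Write $h=H(t,e^{\nu t})$ with $H$ in the factorial ring $\mathcal K[t,y_1^{\pm1},\dots,y_m^{\pm1}]$. Time differentiation acts on this ring as
$$D=\partial_t+\sum_l\nu_ly_l\partial_{y_l}.$$
Let $R$ be the product of the distinct irreducible factors of $H$.

The elements $R$ and $DR$ are coprime. Otherwise, some irreducible factor $R_1=\sum_\kappa c_\kappa(t)y^\kappa$ divides $DR_1$. Comparing the degrees in $t$ and the highest and lowest degrees in each $y_l$ gives $DR_1=cR_1$ with $c\in\mathcal K$. Thus $\dot c_\kappa=(c-\kappa\cdot\nu)c_\kappa$ for all $\kappa$. Every nonzero $c_\kappa$ is then constant and has $\kappa\cdot\nu=c$. Only one $\kappa$ can occur, so $R_1$ is a unit, a contradiction.

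A power of $R$ is a multiple of $H$. Away from the zeros of finitely many denominators, $R(t,e^{\nu t})$ therefore vanishes at every zero of $h$. A simple zero cannot split, so every splitting zero satisfies
$$h=\dot h=R=DR=0.\tag{9}$$

A zero of multiplicity $\ell$ is a simple zero of $h^{(\ell-1)}$. By the implicit function theorem, the positive zeros over $\Sigma\cap V$ are covered by countably many graphs of analytic functions. Hence there are a connected open set $\Sigma'\subset\Sigma\cap V$ and an analytic function $\theta$ on it such that $\theta(p)$ is a splitting zero for a nonmeagre set of $p$. By analyticity, (9) holds at $t=\theta$ throughout $\Sigma'$.

*Step 4: The two times are affinely related.* The point $(\theta,e^{\nu\theta})$ is a common zero of two coprime elements of a ring in $m+1$ variables. Its transcendence degree over $\mathcal K$ is thus at most $m-1$. With Lemma 3,
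$$\operatorname{trdeg}\mathcal K(\tau,x,\theta,e^{\nu\theta})\le n+m+d-2.$$
By (5), the functions $\lambda_i\tau$ and $\nu_l\theta$ are linearly dependent over $\mathbb Q$ modulo constants. The $\lambda_i\tau$ alone are independent, and no nontrivial rational combination of the $\nu_l$ vanishes. Therefore
$$\theta=\sigma\tau+\sigma_0,\qquad\sigma,\sigma_0\in\mathcal K.$$

*Step 5: The factor $\sigma$ is nonzero.* Suppose that $\theta=\sigma_0$. Let $\ell$ be least such that $h^{(\ell)}(\theta;p)$ does not vanish identically on $\Sigma'$. Choose $p_0\in\Sigma'$ at which this derivative is nonzero, $\sigma_0$ is analytic, and $\theta(p_0)$ splits.

For $i<\ell$, the function $h^{(i)}(\sigma_0;p)$ has the form $\sum_j a_je^{w_j}$ with $a_j,w_j\in\mathcal K$, and it vanishes on $\Sigma'$. Elements of $\mathcal K$ that agree modulo $\Lambda$ differ by a constant, because $\tau$ is transcendental over $\mathcal K$. So each partial sum in Lemma 4 is one exponential times an element of $\mathcal K$, and that element must be zero.

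Consequently, $\sigma_0(p)$ is a zero of multiplicity at least $\ell$ for all $p$ near $p_0$ in $V$, including those off $\Sigma$. By Rouché's theorem, there is no other zero nearby. This contradicts splitting.

*Step 6: Conclusion.* By Lemma 3 and Step 5, $\theta$ is transcendental over $\mathcal K(x)$. Apply Lemma 4 to $h(\theta)=\dot h(\theta)=0$, and let $J$ index one class of the exponents $\mu_j\theta$. After division by a common exponential,
$$\sum_{j\in J}c_jq_j(\theta)x^{\alpha_j}=\sum_{j\in J}c_j(\dot q_j+\mu_jq_j)(\theta)\,x^{\alpha_j}=0,$$
with nonzero constants $c_j$ and $\alpha_j\in\mathbb Q^n$. The $\alpha_j$ are distinct, since otherwise some $(\mu_j-\mu_{j'})\theta$ would be constant.

Both sums are polynomials in $\theta$ with coefficients algebraic over $\mathcal K(x)$, so all their coefficients vanish. The coefficients of degree $\max_{j\in J}\deg q_j$ give (7) for a nonempty set of at most $N$ exponents. Lemma 5 completes the proof. ∎

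### 5) Proof of Theorem 3

Put $z(p)=(1,p,|p|^2)\in\mathbb R^{d+2}$. The complement of $C$ is a union of open balls with rational centres and radii. So there are $a_1,a_2,\ldots\in\mathbb Z^{d+2}$, each occurring infinitely often, with
$$C=\{p:\ a_i\cdot z(p)\ge0\text{ for all }i\}.$$
Let $w_i=2\|a_i\|_\infty+1$ and $q_0=1$, and choose powers of two $q_i\ge(4w_iq_{i-1})^5$. Define
$$\omega=\sum_{i\ge1}\frac{a_i}{q_i},\qquad T_m=\sum_{i>m}\frac{w_i}{q_i},\qquad\omega_0=T_0.$$
Then $T_m\le2w_{m+1}/q_{m+1}<q_m^{-5}$ and $|\omega_l|\le\omega_0<1$ for $l=1,\dots,d+2$. Set
$$v_l(t)=\sin2\pi\omega_lt-\omega_l\sin2\pi t,\qquad\Gamma(t)=\sin^2\pi t+\sin^2\pi\omega_0t,$$
$$h(t;p)=e^{-t}\big[z(p)\cdot v(t)+M(1+|p|^2)(1+t)^3\,\Gamma(t)\big],$$
where $M$ is a constant to be chosen.

All $h(\cdot;p)$ lie in one differentiation-invariant space of decaying functions. The exponents $-1\pm2\pi\mathrm i\omega_l$ contribute at most $2(d+2)$ dimensions. The five exponents $-1$, $-1\pm2\pi\mathrm i$ and $-1\pm2\pi\mathrm i\omega_0$ contribute four each. Let $\bar A$ be differentiation on this space, $\bar c$ evaluation at zero, and $\bar b(p)$ the coordinate vector of $h(\cdot;p)$.

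*Suppose that $p\in C$.* Write $t=j+u$ with an integer $j\ge0$ and $|u|\le\frac12$. Let $\langle\cdot\rangle$ denote the distance to $\mathbb Z$. Since $\langle j\omega_0\rangle\le\langle t\omega_0\rangle+|u|$,
$$\Gamma(t)\ge4u^2+4\langle t\omega_0\rangle^2\ge u^2+\langle j\omega_0\rangle^2.\tag{10}$$
Let $m\ge0$ be least with $jT_m\le1/(2q_m)$. There are two cases.

If $q_m$ divides $j$, then $\langle j\omega_0\rangle=jT_m$, and $j\omega$ is congruent modulo $\mathbb Z^{d+2}$ to $\eta=j\sum_{i>m}a_i/q_i$. We have $\eta\cdot z(p)\ge0$ and $|\eta_l|\le\langle j\omega_0\rangle$. By Taylor's theorem and (10), $v_l(t)=2\pi\eta_l+O(\Gamma(t))$ with an absolute constant.

If $q_m$ does not divide $j$, then $m\ge1$. The sum $\sum_{i\le m}w_i/q_i$ is an odd integer divided by $q_m$, so $\langle j\omega_0\rangle\ge1/(2q_m)$. Minimality of $m$ gives
$$j>\frac1{2q_{m-1}T_{m-1}}\ge\frac{q_m}{4w_mq_{m-1}}\ge q_m^{4/5}.$$
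Hence $(1+t)^3\Gamma(t)\ge\frac14$, while $|v_l(t)|\le2$.

In both cases, $z(p)\cdot v(t)\ge-K\|z(p)\|_1(1+t)^3\Gamma(t)$ for an absolute constant $K$. Since $\|z(p)\|_1\le(d+1)(1+|p|^2)$, the choice $M=K(d+1)$ gives $h\ge0$.

*Suppose that $p\notin C$.* Choose $a$ in the list with $a\cdot z(p)<0$, and let $m\to\infty$ through indices with $a_{m+1}=a$. At $t=q_m$, with $\varepsilon=q_m/q_{m+1}$,
$$v(t)=2\pi\varepsilon\,(a+o(1)),\qquad(1+t)^3\Gamma(t)=O(q_m^3\varepsilon^2)=o(\varepsilon).$$
Thus $h(q_m;p)<0$ for large such $m$. ∎

### 6) Proof of Theorem 4

*Upper bound.* The $2n$ free coefficients of $\det(sI-A)$ and $c\operatorname{adj}(sI-A)b$ are polynomials in $(A,b,c)$. The companion realization shows that each value $g(t)$ depends continuously on them. By Definition 1, $k$-positivity is therefore a closed condition on these coefficients. Apply Theorem 3 in dimension $2n$.

*Lower bound.* We return to the family (3). By the Baire argument of Section V, a correct test of order $N$ has a node whose answer fails to be locally constant at a nonmeagre set of points of $\Sigma$. Let $\Phi(p)$ collect the at most $2N$ transfer function coefficients of its query. Pass to a ball $V$ in which this set is still nonmeagre and $\Phi$ is analytic, algebraic and of constant rank.

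The set $Y\subset V$ with answer yes is closed, so its boundary $\partial Y$ in $V$ is closed and nowhere dense. Since $\partial Y\cap\Sigma$ is closed and nonmeagre, it contains a connected open subset $\Sigma'$ of $\Sigma$. By the constant rank theorem, $\partial Y$ is locally a union of fibres of $\Phi$. If a fibre were transversal to $\Sigma'$, then $\partial Y$ would have an interior point. Hence every vector field $\xi$ with coefficients in $\mathcal K$ and $\xi(\Phi)=0$ is tangent to $\Sigma'$. These fields form a $\mathcal K$-space of dimension at least $d-2N$.

Apply such a field to the identity $\sum_ir_ie^{\lambda_i\tau}P(\lambda_i)^2=0$ on $\Sigma'$. By (6), the terms that come from differentiating $\tau$ or the coefficients of $P$ vanish. What remains shows that
$$\tau\sum_ir_ix_iP(\lambda_i)^2\,\xi(\lambda_i)\in\mathcal K(x).$$
As $\tau$ is transcendental over $\mathcal K(x)$, the sum is zero. By (6), it equals $\sum_iP(\lambda_i)Q(\lambda_i)\xi(\lambda_i)/\chi'(\lambda_i)$. The free coefficients of $P$ and $Q$ are algebraically independent over $\mathcal K$, so
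$$\sum_i\frac{\lambda_i^\ell\,\xi(\lambda_i)}{\chi'(\lambda_i)}=0,\qquad0\le\ell\le n-3.$$
These are $n-2$ independent linear conditions on $\xi$. Therefore $d-2N\le d-(n-2)$, that is, $N\ge(n-2)/2$. ∎
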